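# Optimal Folding of Mixed-Integer Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Folding shrinks a mixed-integer linear program (MILP) by aggregating variables that color refinement cannot tell apart. Its effect depends on how the model is written, and van der Hulst asked which scalings, offsets and affine transformations should be applied beforehand. We determine the limit of all such methods. Call two MILPs equivalent if there are affine maps in both directions between their linear relaxations that preserve the integer variables and do not increase the objective. We show that every MILP with a nonempty bounded relaxation is equivalent to a *core*, which has both the fewest continuous variables and the fewest inequalities in its class. The core is unique up to isomorphism and can be computed in polynomial time. It yields a polynomial-time canonical form for equivalence, and it carries every symmetry of the integer variables that appears in any equivalent formulation. The minimization result extends to unbounded relaxations and to any prescribed aggregation of the integer variables. Choosing the best exact aggregation is NP-hard, even approximately.

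**Keywords:** mixed-integer linear programming, presolve, folding, color refinement, symmetry, canonical form

## 1 Introduction

Optimization models are often larger than the decisions they describe. Identical resources, split demands and auxiliary variables all create directions in which a solution can move to no purpose. One remedy is to restrict the model to an affine subspace that is known to contain an optimal solution. Symmetry provides such subspaces, and so do many presolve rules [1].

These methods search for patterns in the coefficients, and a change of units or a substitution can hide a pattern. It is therefore unclear how much reduction a model admits. It is not even clear that different sequences of reductions lead to a common smallest model. We settle both points for reductions given by affine maps. We first review the earlier work.

**Folding linear programs.** Bödi, Herr and Joswig [3] restrict a linear program to the fixed space of its symmetry group. Grohe, Kersting, Mladenov and Selman [9] replace the orbits of the group by the coarsest equitable partition of the constraint matrix. Their method, *Dimension Reduction via Color Refinement* (DRCR), runs in almost linear time. Permenter and Parrilo [18] compute a projection of minimum rank among the orthogonal projections that satisfy certain invariance conditions. The last two methods are optimal within their own classes of reductions, but both classes depend on the scaling of the variables.

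**Folding mixed-integer linear programs.** Pfetsch and Rehn [19] apply the fixed-space reduction to continuous variables. Orbital shrinking [8] also aggregates integer variables, which in general gives only a relaxation. Our starting point is the work of van der Hulst [14]. It extends DRCR to sign changes and offsets of the variables and applies it to the continuous columns of a MILP. It also aggregates integer columns when an affine totally unimodular decomposition [2] certifies that this is exact. Section 7 of [14] leaves open how to choose primal and dual offsets and how to find useful row and column scalings. More generally, it asks how affine transformations can expose arbitrary symmetries.

**Affine maps between formulations.** Sadraddini and Tedrake [21] show that the existence of an affine map between two extended formulations is a linear feasibility problem. Shekhovtsov [23] uses linear maps that do not increase the objective to fix as many discrete variables as possible. We use ideas from both works. Affine maps have also recently been used to certify that two given MILPs are equivalent [17]. None of these works determines a smallest formulation in an equivalence class.

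The notion of a minimal retract comes from graph cores [12], cores of valued structures [6] and injective envelopes [11]. Computing the core of a graph is NP-hard.

**Contribution.** We allow every reduction whose forward and postsolve maps are affine, valid for the linear relaxation, and preserve the integer variables. This class contains DRCR and its extension in [14] on continuous columns, after any affine change of coordinates and repeated any number of times. For MILPs with a bounded relaxation, and somewhat more generally, we prove the following.

1. There is a single best reduced model, the *core*. It is an affine section of every equivalent model, so it minimizes the numbers of continuous variables and of inequalities simultaneously. It can be computed in polynomial time (Theorem 8).
2. Color refinement, applied to a suitable matrix of the core, distinguishes all inequalities. This gives a polynomial-time canonical form for equivalence (Theorem 11).
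3. The smallest model is also the most symmetric one. Every symmetry of the integer variables in any equivalent model is a symmetry of the core, where it permutes suitably scaled slack variables (Theorem 12). One graph automorphism computation finds all such symmetries of reflection type (Theorem 13).

For MILPs, this answers the questions from [14] without a search over offsets or scalings. The key step is Lemma 5, which shows that one relative interior point of a compact convex matrix semigroup determines an element of minimum rank.

The results apply unchanged after an aggregation of integer variables as in [14]. Section 5 treats further reductions that involve integrality and shows that the best aggregation is NP-hard to approximate. Our algorithm is polynomial but much more expensive than color refinement, and we report no experiments.

**Outline.** Section 2 defines equivalence and relates it to folding. Section 3 constructs the core. Section 4 derives the canonical form and the results on symmetry. Section 5 considers the integer variables, and Section 6 discusses limitations.

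## 2 Affine reductions

A *program* is a triple $M=(P,\tau,c)$, where $P\subseteq\mathbb R^n$ is a nonempty polyhedron and $\tau:\mathbb R^n\to\mathbb R^k$ and $c:\mathbb R^n\to\mathbb R$ are affine. It represents the problem
$$\min\{c(x)\mid x\in F(M)\},\qquad F(M):=\{x\in P\mid \tau(x)\in\mathbb Z^k\}.$$
In an ordinary MILP, $\tau$ selects the integer coordinates. We write $T$ and $\gamma^\intercal$ for the linear parts of $\tau$ and $c$. The input of an algorithm is always a rational program given by inequalities. Other programs may have real data.

**Definition 1.** Let $M=(P,\tau,c)$ and $M'=(P',\tau',c')$ be programs with the same $k$. A *morphism* $M\to M'$ is an affine map $\varphi:\operatorname{aff}P\to\operatorname{aff}P'$ such that
$$\varphi(x)\in P',\qquad \tau'(\varphi(x))=\tau(x),\qquad c'(\varphi(x))\le c(x)\qquad\text{for all }x\in P.$$
The programs are *equivalent*, written $M\simeq M'$, if there are morphisms in both directions.

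Morphisms are closed under composition. An *endomorphism* is a morphism $M\to M$. An *isomorphism* is a morphism that has an inverse morphism, and it preserves the objective exactly. A *section* of $M$ is a program $(P\cap U,\tau,c)$, where $U$ is an affine subspace that meets $P$.

Equivalent programs have the same set $\tau(P)$ and the same value $\inf\{c(x)\mid x\in P,\ \tau(x)=z\}$ for every $z\in\mathbb R^k$. Branching on $\tau$ therefore gives the same linear programming bounds in both. The two morphisms carry optimal solutions to optimal solutions.

We measure size by
$$p(M):=\dim P-\dim\tau(P),\qquad f(M):=\text{the number of facets of }P.$$
An ordinary MILP has at least $p(M)$ continuous variables and at least $f(M)$ inequalities, counting variable bounds. Every program is isomorphic to an ordinary MILP that attains both numbers. To obtain it, extend $\tau$ by $p(M)$ affine functions to an injective map on $\operatorname{aff}P$, use this map as coordinates, and describe the image of $P$ by equations and facets.

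### 2.1 Folding as an equivalence

We recall what we need about the *reflection reductions* of [14, Section 3.4]. Such a reduction has a set $W$ of variables, a partition $\mathcal Q$ of $W$, a diagonal $\pm1$ matrix $\Lambda$ and an offset $\delta$. Let $\Pi$ be the incidence matrix of $\mathcal Q$, and let $\widetilde\Pi$ be $\Pi$ with its columns scaled to have sum one. By definition, the maps
$$\varphi(x)=\Pi^\intercal\Lambda(x-\delta)_W,\qquad \psi(y)=\delta+(\Lambda\widetilde\Pi y,\,0)$$
send $P$ and the reduced polyhedron $P'$ into each other and preserve the objective, including its constant term. DRCR is the case where $W$ contains all variables, $\Lambda=I$ and $\delta=0$.

The integer variables $\tau'(y)$ of the reduced model are the coordinates $y_Q$ for the classes $Q$ of integer variables. We put $\tau_{\mathcal Q}:=\tau'\circ\varphi$.

**Proposition 2.** *Each of the following operations produces an equivalent program.*

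1. *Changing the description of $P$, adding to $c$ an affine function that vanishes on $P$, or changing the affine coordinates on $\operatorname{aff}P$. This includes slack variables, row and column scalings, and primal and dual offsets.*
2. *Restricting $M$ to the fixed points of a finite group of isomorphisms $M\to M$.*
3. *Passing from $(P,\tau_{\mathcal Q},c)$ to the reduced model of a reflection reduction.*

*Proof.* The operations in 1 are isomorphisms. For 2, use the average of the group in one direction and the inclusion in the other. For 3, the identities $\Lambda^2=I$ and $\Pi^\intercal\widetilde\Pi=I$ give $\varphi\psi=\mathrm{id}$. Hence $\tau_{\mathcal Q}\psi=\tau'$, and both $\varphi$ and $\psi$ are morphisms. ∎

If every integer variable forms its own class, then $\tau_{\mathcal Q}$ is the original $\tau$ up to signs and an integral shift, which can be undone in the reduced model. Otherwise, [14, Section 4] requires the aggregation to be *exact*, meaning that
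$$\operatorname{conv}F(P,\tau_{\mathcal Q},c)=\operatorname{conv}F(P,\tau,c).\tag{1}$$
The method of [14] thus consists of replacing $\tau$ by $\tau_{\mathcal Q}$ and then applying an equivalence.

Equivalence also covers reductions that do not come from symmetry. Dual fixing of a continuous variable is one example, where the morphism moves the variable to its bound. Here is another.

**Example 3.** Consider $k\ge3$ sites of capacity $\kappa$. Each customer $q$ has a demand $d_q>0$ that must be served from a pair $e_q$ of sites. We minimize $\sum_j z_j$ over $z\in\{0,1\}^k$ subject to
$$\sum_{j\in e_q}y_{qj}=d_q,\qquad 0\le y_{qj}\le d_qz_j,\qquad \sum_{q:\,j\in e_q}y_{qj}\le\kappa z_j,$$
and assume that this is feasible. If the demands are distinct, DRCR separates the demand equations at the start and merges no customers.

However, all customers with the same pair $e$ can be merged into one, with demand $D_e:=\sum_{q:\,e_q=e}d_q$. The two morphisms are
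$$y_{ej}=\sum_{q:\,e_q=e}y_{qj},\qquad y_{qj}=\frac{d_q}{D_{e_q}}\,y_{e_qj}.$$
If $D_e$ is the same for all pairs $e$, then every permutation of the sites is a symmetry of the merged model. The constraint matrix of the original model shows none of the nontrivial ones.

## 3 The core of a program

We look for the smallest program equivalent to $M$. In [9] and [18], the admissible subspaces are closed under intersection, so there is a smallest one and a closure algorithm finds it. That approach fails here. For $P=[0,1]^2$, $\tau(x)=x_1$ and $c=0$, every segment from the left edge to the right edge is an equivalent section, and two such segments can be disjoint.

We instead minimize the rank of an endomorphism. Rank minimization over a polytope of matrices is NP-hard in general. It becomes tractable when the polytope is closed under multiplication.

### 3.1 Convex matrix semigroups

The first lemma is the finite-dimensional mean ergodic theorem.

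**Lemma 4.** *Let $X$ be a square matrix whose powers are bounded. Then the limit $\overline X:=\lim_{q\to\infty}\frac1q\sum_{i=1}^qX^i$ exists. It is the projection onto $\ker(X-I)$ along $\operatorname{im}(X-I)$.*

*Proof.* The averages act as the identity on $\ker(X-I)$. They tend to zero on $\operatorname{im}(X-I)$, since $\frac1q\sum_{i=1}^qX^i(X-I)=\frac1q(X^{q+1}-X)$. The two subspaces therefore intersect trivially, and their dimensions are complementary. ∎

Part 1 of the next lemma is classical in the theory of affine semigroups, see [7]. Part 2 is what gives an algorithm.

**Lemma 5.** *Let $\mathcal S$ be a nonempty compact convex set of square matrices that is closed under multiplication. Let $\mu$ be the minimum rank in $\mathcal S$, and let $X$ lie in the relative interior of $\mathcal S$. Then the following hold.*

1. *Every $Y\in\mathcal S$ of rank $\mu$ is a projection, and hence has trace $\mu$.*
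2. *The matrix $\overline X$ lies in $\mathcal S$ and has rank $\mu$.*
3. *$\overline X\,Y\,\overline X=\overline X$ for every $Y\in\mathcal S$.*

*Proof.* For every $Y\in\mathcal S$, the powers of $Y$ and their averages lie in $\mathcal S$. So $\overline Y$ exists and lies in $\mathcal S$.

Suppose that $Y$ has rank $\mu$. The space $\ker(Y-I)=\operatorname{im}\overline Y$ has dimension at least $\mu$ and is contained in $\operatorname{im}Y$. The two spaces are therefore equal, so $Y^2=Y$. This proves 1.

For 2, fix $Y_0\in\mathcal S$ of rank $\mu$. Since $X$ is a relative interior point, there are $Y_1\in\mathcal S$ and $0<\varepsilon<1$ with
$$X=\varepsilon Y_0+(1-\varepsilon)Y_1.$$
Expanding $X^i$ gives a convex combination of products of $Y_0$ and $Y_1$. The product $Y_1^i$ has weight $(1-\varepsilon)^i$. Every other product lies in $\mathcal S$ and has $Y_0$ as a factor. It therefore has rank $\mu$ and, by 1, trace $\mu$. Consequently,
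$$\operatorname{tr}X^i=\mu+(1-\varepsilon)^i\big(\operatorname{tr}Y_1^i-\mu\big).$$
This tends to $\mu$, because $\mathcal S$ is bounded. Hence $\operatorname{rank}\overline X=\operatorname{tr}\overline X=\mu$.

For 3, the matrix $\overline XY\overline X$ lies in $\mathcal S$ and has rank at most $\mu$. By 1, it is a projection of rank $\mu$. Its image is contained in that of $\overline X$ and its kernel contains that of $\overline X$. Both inclusions are equalities by dimension, so the two projections coincide. ∎

### 3.2 Cores and their minimality

**Definition 6.** A program is a *core* if its only endomorphism is the identity.

**Lemma 7.** *Let $M^*$ be a core and let $M'\simeq M^*$. Then $M^*$ is isomorphic to a section of $M'$, and*
$$p(M^*)\le p(M'),\qquad f(M^*)\le f(M').$$
*If $p(M')=p(M^*)$, or if $M'$ is a core, then there is exactly one morphism $M^*\to M'$, and it is an isomorphism.*

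*Proof.* Take morphisms $\varphi:M^*\to M'$ and $\psi:M'\to M^*$. Then $\psi\varphi=\mathrm{id}$. Put $U':=\varphi(\operatorname{aff}P^*)$. If $\varphi(x)\in P'$ for some $x\in\operatorname{aff}P^*$, then $x=\psi(\varphi(x))\in P^*$. Thus $\varphi(P^*)=P'\cap U'$, and $\varphi$ is an isomorphism onto this section, with a restriction of $\psi$ as its inverse.

Within $U'$, the section is described by the facet inequalities of $P'$. This gives the bound on $f$. The bound on $p$ follows from $\dim P^*\le\dim P'$, since the two programs have the same image in $\mathbb R^k$.

If $p(M')=p(M^*)$, then $U'=\operatorname{aff}P'$. If $M'$ is a core, then $\varphi\psi=\mathrm{id}$. In both cases $\varphi=\psi^{-1}$. Since $\varphi$ was chosen independently of $\psi$, it is unique. ∎

### 3.3 Computing the core

Let $\operatorname{rec}P$ denote the recession cone of $P$, and define
$$D(M):=\{r\in\operatorname{rec}P\mid Tr=0,\ \gamma^\intercal r\le0\}.$$
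We call $M$ *proper* if $D(M)=\{0\}$. This holds if $P$ is bounded, and more generally if the linear relaxation has a nonempty bounded set of optimal solutions. Every core is proper, since translation by a vector in $D(M)$ is an endomorphism. Section 3.4 treats the other programs.

In polynomial time we can choose coordinates on $\operatorname{aff}P$, so that $P=\{x\in\mathbb R^d\mid Ax\le b\}$ is full-dimensional and $A$ has $m$ rows. As in [21], we apply the affine form of Farkas' lemma [22, Corollary 7.1h]. The map $x\mapsto Bx+v$ is an endomorphism if and only if there are $\Gamma\in\mathbb R^{m\times m}$ and $w\in\mathbb R^m$ with
$$\Gamma A=AB,\qquad \Gamma b+Av\le b,\qquad \Gamma\ge0,\tag{2a}$$
$$w^\intercal A=\gamma^\intercal(B-I),\qquad w^\intercal b+\gamma^\intercal v\le0,\qquad w\ge0,\tag{2b}$$
$$TB=T,\qquad Tv=0.\tag{2c}$$
Here (2a) says that $P$ is mapped into itself, (2b) that the objective does not increase on $P$, and (2c) that $\tau$ is preserved.

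> **Algorithm 1.** Computing the core.
>
> 1. Find a relative interior point $(B,v,\Gamma,w)$ of the polyhedron defined by (2a)–(2c).
> 2. Let $U:=\{x\mid Bx+v=x\}$, and let $\rho$ be the affine projection onto $U$ along $\operatorname{im}(B-I)$.
> 3. Return $M^*:=(P\cap U,\tau,c)$ and $\rho$.

**Theorem 8.** *Let $M$ be a proper program, and let $M^*$ and $\rho$ be the output of Algorithm 1. Then the following hold.*

1. *$M^*$ is a core. It is equivalent to $M$ through $\rho:M\to M^*$ and the inclusion $M^*\to M$.*
2. *$M^*$ is isomorphic to a section of every program $M'\simeq M$. In particular, $p(M^*)\le p(M')$ and $f(M^*)\le f(M')$.*
3. *Every $M'\simeq M$ that is a core, or that satisfies $p(M')=p(M^*)$, is isomorphic to $M^*$ by a unique isomorphism.*
4. *For rational $M$, the algorithm runs in deterministic polynomial time and its output is rational.*

*Proof.* Represent the map $x\mapsto Bx+v$ by the matrix $\begin{pmatrix}1&0\\v&B\end{pmatrix}$, and let $\mathcal S$ be the set of matrices that represent endomorphisms. This set contains the identity and is closed under multiplication. It is an affine image of the polyhedron (2a)–(2c), so it is closed and convex.

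To see that $\mathcal S$ is bounded, fix $x\in P$. Every endomorphism maps $x$ into the polyhedron
$$\{x'\in P\mid\tau(x')=\tau(x),\ c(x')\le c(x)\}.$$
Its recession cone is $D(M)=\{0\}$, so it is bounded. Applying this to $d+1$ affinely independent points of $P$ bounds $\mathcal S$.

An affine map sends the relative interior of a convex set onto the relative interior of its image [20, Theorem 6.6]. The matrix $X$ found in Step 1 therefore lies in the relative interior of $\mathcal S$. By Lemmas 4 and 5, $\overline X$ represents an idempotent endomorphism with image $U$. In particular, $U$ is nonempty and $v\in\operatorname{im}(B-I)$. It follows that $\operatorname{im}(X-I)=\{0\}\times\operatorname{im}(B-I)$, so this endomorphism is $\rho$. Hence $\rho(P)=P\cap U$, this set has affine hull $U$, and $M^*\simeq M$.

Let $\alpha$ be an endomorphism of $M^*$. Then $\alpha\rho$ is an endomorphism of $M$, and part 3 of Lemma 5 gives $\rho(\alpha\rho)\rho=\rho$. As $\rho$ is the identity on $U$, so is $\alpha$. This proves 1. Statements 2 and 3 follow from Lemma 7.

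For 4, the system (2a)–(2c) has polynomial size. For each of its inequalities, use linear programming to find a feasible point that satisfies it strictly, if one exists. The average of these points and one arbitrary feasible point lies in the relative interior and has polynomial encoding length. Step 2 is Gaussian elimination. ∎

We call $M^*$ *the core of $M$*. By Proposition 2, no combination of scalings, offsets, substitutions and folds of continuous columns gives a smaller model. Such reductions also do no harm, because every proper program that they produce has the same core.

If integer variables are aggregated as in [14], we apply Theorem 8 to $(P,\tau_{\mathcal Q},c)$. The result is equivalent to the reduced model of [14] and no larger than it. The postsolve procedure of [14] then recovers a solution in the original integer variables.

### 3.4 Programs that are not proper

If some $r\in D(M)$ has $\gamma^\intercal r<0$, then $M$ is infeasible or unbounded. We call such an $r$ an *improving ray*. If there is none, then $\tau$ and $c$ are constant along $N:=\operatorname{span}D(M)$. In that case we define
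$$P^\circ:=(P+N)\cap N^\perp,\qquad M^\circ:=(P^\circ,\tau,c).$$

**Proposition 9.** *Let $M$ have no improving ray, and let $r$ lie in the relative interior of $D(M)$. Then the following hold.*

1. *$M^\circ$ is proper, $p(M^\circ)\le p(M)$ and $f(M^\circ)\le f(M)$. For rational $M$, it can be computed in polynomial time.*
2. *The orthogonal projection onto $N^\perp$ is a morphism $M\to M^\circ$. For each $x\in P^\circ$, the point $x+\lambda r$ lies in $P$ for large $\lambda$, and has the same values of $\tau$ and $c$ as $x$.*
3. *If $M'\simeq M$, then $M'$ has no improving ray and $(M')^\circ\simeq M^\circ$.*

*Proof.* Describe $P$ by equations and facet inequalities $A_ix\le b_i$. The equations hold on $P+N\subseteq\operatorname{aff}P$. Each $A_i$ is nonpositive on $D(M)$, so either $A_ir<0$ or $A_i$ vanishes on $N$. If $x$ satisfies the equations and the inequalities of the second kind, then $x+\lambda r\in P$ for large $\lambda$. These constraints therefore describe $P+N$. This proves 2, the two bounds in 1, and the running time.

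If $s\in D(M^\circ)$, the same argument gives $s+\lambda r\in D(M)$ for large $\lambda$. Then $s\in N\cap N^\perp=\{0\}$, so $M^\circ$ is proper.

For 3, apply a morphism to a ray $x+\lambda s$ with $x\in P$ and $s\in D(M)$, and let $\lambda\to\infty$. This shows that the linear part of any morphism $M\to M'$ maps $D(M)$ into $D(M')$ and improving rays to improving rays. The same holds in the other direction, so $M'$ has no improving ray. Put $N':=\operatorname{span}D(M')$. A morphism $M\to M'$ then maps $P+N$ into $P'+N'$. Composing it with the orthogonal projection onto $(N')^\perp$ gives a morphism $M^\circ\to(M')^\circ$. The reverse morphism is obtained in the same way. ∎

The core of $M^\circ$ thus has no more continuous variables and no more inequalities than any program equivalent to $M$. Its postsolve consists of one ratio test along $r$.

## 4 Canonical forms and hidden symmetries

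We now return to color refinement. Applied to the constraint matrix, it depends on the description of the model. We apply it to a matrix that depends only on the equivalence class.

### 4.1 Normalized slacks

Let $M=(P,\tau,c)$ be a core with $P\subseteq\mathbb R^d$ full-dimensional. Let $s_1\ge0,\dots,s_f\ge0$ be its facet inequalities. The affine functions $s_i$ are unique up to order and positive scaling.

If $P$ is bounded, put $K:=P$. Otherwise put
$$K:=\Big\{x\in P\ \Big|\ \|(\tau(x),c(x))\|_\infty\le1+\min_{x'\in P}\|(\tau(x'),c(x'))\|_\infty\Big\}.$$
The set $K$ is full-dimensional, and it is bounded because $M$ is proper. We scale each $s_i$ so that $\max_Ks_i=1$ and call the results the *normalized slacks*. They can be computed by linear programming. An isomorphism between cores matches their sets $K$, and hence their normalized slacks.

Let $u:\mathbb R^d\to\mathbb R^\ell$ be a list of affine functions with a distinguished entry equal to the constant $1$. Assume that the entries span a space containing all $s_i$, all $\tau_j$ and $c$. Write $u(x)=G\binom1x$. The matrix $G$ has full column rank, since a vector in its kernel has the form $(0,r)$ with $r\in D(M)$. The matrix
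$$H:=G(G^\intercal G)^{-1}G^\intercal$$
is the orthogonal projection onto $L:=\operatorname{span}u(\mathbb R^d)$. It does not depend on the coordinates on $\mathbb R^d$. Matrices of this form are used to compute linear symmetries in [5].

**Lemma 10.** *Let $Z\in\mathbb R^{\ell\times\ell}$.*

1. *If $Z$ commutes with $H$ and leaves the distinguished coordinate of every vector unchanged, then there is a unique affine map $\alpha$ with $u\circ\alpha=Zu$.*
2. *If $Z$ is a permutation matrix and $u\circ\alpha=Zu$ for some affine map $\alpha$, then $Z$ commutes with $H$.*

*Proof.* The map $u$ is an affine bijection from $\mathbb R^d$ to the set of vectors in $L$ whose distinguished coordinate is $1$. In 1, the matrix $Z$ maps this set into itself, so $\alpha=u^{-1}Zu$. In 2, we have $ZL\subseteq L$. As $Z$ is orthogonal, it also preserves $L^\perp$, and so it commutes with $H$. ∎

### 4.2 A canonical form

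Deciding whether two programs are isomorphic is at least as hard as graph isomorphism, already for $k=0$ and $c=0$ [15]. For equivalence, color refinement gives a complete invariant.

**Theorem 11.** *There is a polynomial-time algorithm that assigns a rational matrix $H(M)$ to each proper rational program $M$, such that for programs with the same $k$,*
$$M\simeq M'\iff H(M)=H(M').$$

*Proof.* Replace $M$ by its core. Let
$$u:=(s_1,\dots,s_f,\,1,\,\tau_1,\dots,\tau_k,\,c),$$
where the $s_i$ are the normalized slacks, and compute $H$. Give the first $f$ indices color $0$ and the remaining indices the colors $1,\dots,k+2$.

In a round of refinement, the signature of an index $i$ consists of its color, followed by the sums $\sum_{j\in Q}H_{ij}$ over the color classes $Q$ in increasing order of color. The new color of $i$ is the lexicographic rank of its signature. The partition is stable after at most $\ell$ rounds. The final colors do not depend on the order in which the facets were listed.

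We claim that all final classes are singletons. By stability, $H$ preserves the space of vectors that are constant on the classes. Since $H$ is symmetric, it commutes with the orthogonal projection $Z$ onto that space. This projection averages the coordinates within each class, and so it leaves the last $k+2$ coordinates unchanged.

Lemma 10 now gives an affine map $\alpha$ with $\tau\alpha=\tau$ and $c\alpha=c$, such that each $s_i\alpha$ is the average of the slacks in the class of $i$. These averages are nonnegative on $P$, so $\alpha$ is an endomorphism. Since $M$ is a core, $\alpha$ is the identity. Any two slacks in the same class are therefore equal. Distinct facets have distinct slacks, which proves the claim.

Let $H(M)$ be $H$ with its rows and columns sorted by final color. Equivalent programs have isomorphic cores by Theorem 8, so they give the same matrix. Conversely, $H(M)$ and $k$ determine $f$, the space $L$ and the polyhedron
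$$u(P)=\{y\in L\mid y_{f+1}=1,\ y_1,\dots,y_f\ge0\}.$$
Taking the last $k+1$ coordinates as $\tau$ and $c$ recovers the core up to isomorphism. ∎

### 4.3 Hidden symmetries

Let $g$ be an affine bijection of $\mathbb R^k$ with $g(\mathbb Z^k)=\mathbb Z^k$, and write $gM:=(P,g\circ\tau,c)$. We call $g$ a *symmetry* of $M$ if there is an isomorphism $\alpha:gM\to M$. Explicitly, $\alpha$ is an affine bijection of $\operatorname{aff}P$ with
$$\alpha(P)=P,\qquad c\alpha=c,\qquad\tau\alpha=g\tau.$$
We call $\alpha$ a *lift* of $g$.

We call $g$ a *hidden symmetry* if only $gM\simeq M$ holds. The maps that witness this need not be invertible. Since $M\simeq M'$ implies $gM\simeq gM'$, the hidden symmetries form a group that depends only on the equivalence class of $M$. The permutations of the sites in Example 3 are hidden symmetries.

Braun and Pokutta [4] make an extended formulation symmetric by restricting it to the fixed space of the kernel of a group action. The following theorem needs no group action on the given formulation.

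**Theorem 12.** *Let $M$ be a proper program with core $M^*$. The following are equivalent.*

1. *$g$ is a hidden symmetry of $M$.*
2. *$g$ is a symmetry of some program equivalent to $M$.*
3. *$g$ is a symmetry of $M^*$.*

*The lift $\alpha_g$ to $M^*$ is unique, and $\alpha_{gh}=\alpha_g\alpha_h$. If $P$ is bounded, every $\alpha_g$ permutes the normalized slacks of $M^*$.*

*Proof.* Clearly 3 implies 2. If $g$ is a symmetry of $M'\simeq M$, then $gM\simeq gM'\simeq M'\simeq M$, so 2 implies 1.

Assume 1. Then $gM^*\simeq M^*$. The program $gM^*$ has the same endomorphisms as $M^*$, so it is a core. By Lemma 7, there is exactly one morphism $\alpha_g:gM^*\to M^*$, and it is an isomorphism. This gives 3 and the uniqueness of the lift. Since $\tau\alpha_g\alpha_h=gh\tau$, uniqueness gives $\alpha_{gh}=\alpha_g\alpha_h$.

Finally, $\alpha_g$ permutes the facets of $P^*$. If $P$ is bounded, then $s_i\alpha_g$ has maximum $1$ on $P^*$, so it is again a normalized slack. ∎

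A symmetry is of *reflection type* if $g(z)_j=\varepsilon_jz_{\sigma(j)}+a_j$ for a permutation $\sigma$, signs $\varepsilon_j$ and integers $a_j$. This is the type treated in [13, 14].

**Theorem 13.** *Let $M$ be a rational program with bounded $P$. Generators of its group of hidden symmetries of reflection type can be computed in polynomial time from generators of the automorphism group of one colored graph. This graph can be constructed in polynomial time.*

*Proof.* Replace $M$ by its core. For $j\le k$ and $\varepsilon=\pm1$, let
$$t_{j,\varepsilon}:=\varepsilon\tau_j-\big\lfloor\min\nolimits_P\varepsilon\tau_j\big\rfloor.$$
This is the unique integral shift of $\varepsilon\tau_j$ whose minimum on $P$ lies in $[0,1)$. Let $u$ list the normalized slacks, the functions $1$ and $c$, and all $t_{j,\varepsilon}$, and compute $H$.

Consider the permutation matrices $Z$ that commute with $H$, permute the slack indices, fix the indices of $1$ and $c$, and permute the pairs $\{(j,1),(j,-1)\}$. They form the automorphism group of a complete graph whose colors record the entries of $H$, the types of the indices and the pairs.

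By Lemma 10, each such $Z$ gives an affine map $\alpha$ with $u\alpha=Zu$, and $Z^{-1}$ gives its inverse. Thus $\alpha(P)=P$ and $c\alpha=c$. The action of $Z$ on the pairs gives $\sigma$ and $\varepsilon_j$ with $t_{j,1}\alpha=t_{\sigma(j),\varepsilon_j}$. Hence $\tau_j\alpha=\varepsilon_j\tau_{\sigma(j)}+a_j$ for known integers $a_j$, and $\alpha$ lifts a symmetry $g$ of reflection type. The map $Z\mapsto g$ respects composition.

It remains to show that this map is onto. Let $g$ be a hidden symmetry of reflection type. By Theorem 12, $\alpha_g$ permutes the normalized slacks. The function $t_{j,\varepsilon}\alpha_g$ is an integral shift of $\varepsilon\varepsilon_j\tau_{\sigma(j)}$ with minimum in $[0,1)$, so it equals $t_{\sigma(j),\varepsilon\varepsilon_j}$. Therefore $u\alpha_g=Zu$ for a permutation matrix $Z$ that respects the types and the pairs. It commutes with $H$ by Lemma 10. ∎

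## 5 Reductions that involve the integer variables

Morphisms preserve $\tau$ and must be valid on the whole relaxation. We now relax these two requirements.

### 5.1 Reductions that use integrality

Call $M$ and $M'$ *weakly equivalent* if affine maps send $F(M)$ into $F(M')$ and $F(M')$ into $F(M)$, preserving $\tau$ and not increasing the objective on these sets. This also covers cutting planes and coefficient tightening.

Minimizing dimension under weak equivalence is NP-hard. Indeed, a binary program with zero objective and a known solution is weakly equivalent to a point exactly when it has no second solution. The next theorem shows that solving MILPs is the only obstacle.

**Theorem 14.** *Let $M$ be rational, with $P$ bounded and $F(M)\ne\emptyset$. Given an oracle for linear optimization over $F(M)$, one can compute in polynomial time a weakly equivalent section of $M$ whose dimension is minimum among all programs weakly equivalent to $M$. For fixed $k$, no oracle is needed.*

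*Proof.* We use the following fact [10, Sections 6.4 and 6.5]. Suppose that a nonempty polytope has vertices or defining inequalities of polynomially bounded encoding length, and is given by an optimization or separation oracle. Then its affine hull, a relative interior point and optimal vertices can be computed in oracle-polynomial time.

The polytope $P_I:=\operatorname{conv}F(M)$ has vertices of polynomial encoding length, so we can choose coordinates on its affine hull. An affine self-map $\varphi$ of this hull is an endomorphism of $(P_I,\tau,c)$ if and only if $\tau\varphi=\tau$ and
$$\varphi(x)\in P,\qquad c(\varphi(x))\le c(x)\qquad\text{for every vertex }x\text{ of }P_I.$$
These conditions suffice because $\tau(\varphi(x))=\tau(x)$ is integral for a vertex $x$, so that $\varphi(x)\in F(M)$. They are linear in $\varphi$, and each has polynomial encoding length. They can be separated by one optimization over $P_I$ for each inequality of $P$ and one for the objective.

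We can therefore find a relative interior point of the polytope of endomorphisms. As in Theorem 8, it gives $U$ and $\rho$ such that $(P_I\cap U,\tau,c)$ is a core with affine hull $U$. The map $\rho$ sends $F(M)$ into $F(M)\cap U$. Hence $(P\cap U,\tau,c)$ is weakly equivalent to $M$.

Let $\varphi$ and $\psi$ witness a weak equivalence between $M$ and $M'$. By convexity, $\varphi(P_I)\subseteq P'$ and $\psi\varphi$ is an endomorphism of $(P_I,\tau,c)$. Thus $\rho\psi\varphi$ restricts to an endomorphism of the core, which is the identity on $U$. It follows that $\varphi$ is injective on $U$, so $\dim P'\ge\dim U$.

For fixed $k$, Lenstra's algorithm [16] implements the oracle in polynomial time. ∎

### 5.2 Fixing integer variables

Let $a\in\mathbb Z^k$. We call $J\subseteq\{1,\dots,k\}$ *fixable at $a$* if some affine map $\varphi$ satisfies the following on $P$:
$$\varphi(P)\subseteq P,\qquad c\varphi\le c,\qquad\tau_j\varphi=a_j\ \ (j\in J),\qquad\tau_j\varphi=\tau_j\ \ (j\notin J).$$
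The section $M_J$ defined by $\tau_j=a_j$ for $j\in J$ then has the same optimal value as $M$. Dual fixing is a special case. The first part of the next result adapts Shekhovtsov's maximum persistency argument [23]. The second part combines it with the core.

**Proposition 15.** *Let $M$ be a proper rational program and let $a\in\mathbb Z^k$.*

1. *There is a fixable set $J^*$ that contains all sets fixable at $a$, and it can be computed in polynomial time.*
2. *The core of $M_{J^*}$ is isomorphic to a section of every program obtained from $M$ by a finite sequence of equivalences and fixings at $a$.*

*Proof.* Introduce variables $0\le\theta_j\le1$, and replace (2c) by the identities
$$\tau_j(Bx+v)-a_j=\theta_j(\tau_j(x)-a_j)\qquad\text{for all }x.$$
These are linear in $(B,v,\theta)$. Take a relative interior point of the resulting system, let $\varphi$ be its affine map, and put $J^*:=\{j\mid\theta_j<1\}$. A fixable set $J$ gives a solution with $\theta_j=0$ for $j\in J$. Hence $J\subseteq J^*$.

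Along the iterates $\varphi^i(x)$ of a point $x\in P$, neither $c$ nor any $|\tau_j-a_j|$ increases. Since $M$ is proper, the iterates are bounded, and Lemma 4 applies. The limit map sends $P$ into $P$ and does not increase $c$. It multiplies $\tau_j-a_j$ by $0$ for $j\in J^*$ and by $1$ otherwise. Thus $J^*$ is fixable.

For 2, let $M'$ be the final program and let $J$ be the union of the sets that were fixed. Compose the forward maps to obtain $\varphi$, and the backward morphisms to obtain $\psi:M'\to M$. Then $\psi\varphi$ shows that $J$ is fixable in $M$, so $J\subseteq J^*$. Consequently, $\varphi$ and $\psi$ restrict to morphisms between $M_{J^*}$ and $M'_{J^*}$. By Theorem 8, the core of $M_{J^*}$ is isomorphic to a section of $M'_{J^*}$, which is itself a section of $M'$. ∎

Suppose that the relaxation has an optimum and that $\tau$ takes a single value $z^*$ on its optimal face. Every fixing map preserves that face, so it can fix $\tau_j$ only to $z_j^*$. In this case, $a=\lfloor z^*\rfloor$ covers all possible fixings.

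### 5.3 Choosing the aggregation

Theorem 8 gives the optimal fold for each choice of $\tau_{\mathcal Q}$. The algorithm in [14, Section 5] makes this choice greedily. Unless P = NP, no polynomial-time algorithm makes it optimally.

**Theorem 16.** *Given a binary program with $k$ variables, consider the problem of maximizing $k-|\mathcal Q|$ over the equitable partitions $\mathcal Q$ of its variables that satisfy (1). For every $\varepsilon>0$, this problem is NP-hard to approximate within a factor $k^{1-\varepsilon}$.*

*Proof.* Take a graph on the vertices $1,\dots,n$, and introduce binary variables $x_{v,1}$ and $x_{v,2}$ for each vertex $v$. Minimize $-\sum_vv\,(x_{v,1}+x_{v,2})$ subject to
$$x_{v,1}+x_{v,2}\le1\ \text{ for all }v,\qquad x_{v,i}+x_{w,j}\le1\ \text{ for all edges }vw\text{ and }i,j\in\{1,2\}.$$
The objective forces every equitable partition to refine the partition into pairs. It is thus of the form $\mathcal Q_S$, where $S$ is the set of vertices whose pairs stay together. Conversely, each $\mathcal Q_S$ is equitable, because it is the orbit partition of the group generated by the swaps of these pairs. We have $k-|\mathcal Q_S|=|S|$. We claim that (1) holds exactly when $S$ is a stable set.

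Suppose that $S$ contains an edge $vw$. Set the four variables of $v$ and $w$ to $1/2$ and all others to $0$. This point lies in the relaxation and has integral class sums. Its four nonzero entries sum to $2$, whereas they sum to at most $1$ in every integer solution. So (1) fails.

Suppose that $S$ is stable, and let $x$ be a point of the relaxation with integral class sums. The variables of vertices outside $S$ are integral, and each pair in $S$ sums to $0$ or $1$. If the pair of $v\in S$ sums to $1$, then one of its entries is positive. The variables of all neighbors of $v$ are integral, so they must be zero. Each such pair can therefore be replaced independently by $(1,0)$ or $(0,1)$ without losing feasibility. The point $x$ is a convex combination of the resulting integer solutions, so (1) holds.

The problem is thus the maximum stable set problem, which is NP-hard to approximate within $n^{1-\varepsilon}$ for every $\varepsilon>0$ [24]. Since $k=2n$, the theorem follows. ∎

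## 6 Discussion

Once the integer variables are specified, the search for better offsets, scalings and folds has a single endpoint. The core is smallest in both continuous variables and inequalities, retains every symmetry that an affine reformulation can reveal, and has a canonical description. The proofs of Theorems 8 and 11 do not use integrality. They apply equally when $\tau$ collects the parameters of a linear program or the variables that occur in nonlinear constraints.

There are three limitations. First, the system (2a)–(2c) has $O((m+d)^2)$ variables, which is too many for routine use on large models. Some linear programming is unavoidable, since for $k=0$ the core is a single optimal point. The core is therefore of interest for MILPs and parametric problems, and does not speed up the solution of a single linear program. Since equivalences do not change the core, fast methods such as those of [9, 14] can be run first.

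Second, we do not minimize the number of nonzero coefficients. Eliminating the equations of $U$ may make a sparse model dense.

Third, reductions with a non-affine postsolve can go further. Let $P$ be the convex hull of the four points $(z_1,z_2,z_1z_2)$ with $z\in\{0,1\}^2$, and let $\tau=z$ and $c=0$. Each vertex is the only point of $P$ with its value of $\tau$, so this program is a core. Its third coordinate can still be projected out and recovered as $\min(z_1,z_2)$. It remains open whether a useful class of piecewise affine reductions also has an efficiently computable smallest model.
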